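\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Id{\mathrm{Id}}
\newcommand\tr{{\mathsf{T}}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\Tnl{T_{\mathrm{inf}}^{\mathrm{nl}}}
\newcommand\TCN{T_{\scriptscriptstyle\mathrm{[CN]}}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\cD{\mathcal{D}}
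\newcommand\bS{\mathbf{S}}
\newcommand\bG{\mathbf{G}}
\newcommand\bGa{\boldsymbol{\Gamma}}
\newcommand\bTh{\boldsymbol{\Theta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}

\title{On the minimal null control time of 1D linear and quasilinear hyperbolic balance laws with regular initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider 1D strictly hyperbolic systems with smooth coefficients, controlled from one side. For linear systems satisfying a generic rank condition at the uncontrolled end, we compute the minimal time needed to steer all $H^\sigma$ data to zero with $L^2$ controls. This time can decrease with $\sigma$. For any boundary coupling and a generic internal coupling, it equals the time of Coron and Nguyen as soon as $\sigma\geq1$. Under a further explicit condition, we show that the latter is also the minimal local null control time of quasilinear systems, for small smooth data and a cost linear in the data. Two examples show that, without this condition, a nonlinear system may need strictly more time than its linearization.
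\end{abstract}

\textbf{Keywords.} Hyperbolic systems; Minimal control time; Loss of derivatives; Nash--Moser method

\vspace{0.2cm}
\textbf{2020 Mathematics Subject Classification.} 35L40; 35L60; 93B05

\tableofcontents

\section{Introduction}

\subsection{Problem description}

This article is about the time needed to bring a one-dimensional (1D) hyperbolic system to rest by acting on one end of the domain. Physical examples can be found in \cite{BC16}. We first consider, for $(t,x)\in(0,T)\times(0,1)$, the linear system
\begin{equation}\label{lin}
\begin{dcases}
\partial_ty+\Lambda(x)\partial_xy=M(x)y,\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x).
\end{dcases}
\end{equation}
The state $y=(y_-,y_+)$ takes values in $\R^m\times\R^p=\R^n$, with $m,p\geq1$, and $u$ is the control. The boundary coupling matrix $Q\in\R^{p\times m}$ is arbitrary. The internal coupling matrix $M$ and the matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ are $C^\infty$ on $[0,1]$, where
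$$\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_n .$$
When $y^0$ and $u$ are in $L^2$, there is a unique solution in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$, see \cite{CHOS21}.

\begin{definition}
For $\sigma\in\N\cup\{\infty\}$, let $\Tinf(\sigma)$ be the infimum of the times $T>0$ such that every $y^0\in H^\sigma(0,1)^n$ can be steered to $y(T,\cdot)=0$ by some $u\in L^2(0,T)^m$.
\end{definition}

Here $H^\infty(0,1)=C^\infty([0,1])$, and no compatibility condition is imposed. The usual minimal null control time is $\Tinf(0)$.

We also consider the quasilinear systems whose linearization at zero is \eqref{lin}:
\begin{equation}\label{nl}
\begin{dcases}
\partial_ty+A(x,y)\partial_xy=F(x,y),\\
y_-(t,1)=u(t),\quad y_+(t,0)=b(y_-(t,0)),\\
y(0,x)=y^0(x).
\end{dcases}
\end{equation}
Thus $A,F,b$ are $C^\infty$ near $y=0$, with $A(\cdot,0)=\Lambda$, $F(\cdot,0)=0$, $\partial_yF(\cdot,0)=M$, $b(0)=0$ and $b'(0)=Q$. Throughout, $\|\cdot\|_s$ is the $C^s$ norm.

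\begin{definition}\label{def nl}
System \eqref{nl} is locally null controllable in time $T$ if there are $q\in\N$ and $\delta,C>0$ with the following property. Let $y^0\in C^\infty([0,1])^n$ satisfy $\|y^0\|_q\leq\delta$ and the compatibility conditions at $(t,x)=(0,0)$ up to order $q$. Then, for some control, \eqref{nl} has a $C^1$ solution such that
$$y(T,\cdot)=0,\qquad \|y\|_1\leq C\|y^0\|_q .$$
The infimum of these times is denoted by $\Tnl$.
\end{definition}

Note that the linear bound on the cost is part of the definition. The results will be expressed with the travel times
$$T_i=\int_0^1\frac{dx}{|\lambda_i(x)|},\qquad T_1<\cdots<T_m,\qquad T_{m+1}>\cdots>T_n .$$
We set $T_0=T_{n+1}=0$ and $n^*=\min\{m,p\}$. For a $p\times m$ matrix such as $Q$, we write $Q_{k,l}$ for its upper left block of size $k\times l$.

\subsection{Literature}

A detailed account is given in the survey \cite{HO26b}. The linear results listed below concern $\Tinf(0)$.

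\begin{itemize}
\item Russell \cite{Rus78} obtained the bound $\Tinf(0)\leq T_m+T_{m+1}$ and asked for the best time. Weck \cite{Wec82} found it for $M=0$.

\item Coron and Nguyen \cite{CN19,CN21} lowered the bound to
$$\TCN=\max_{1\leq k\leq n^*}\{T_{m+k}+T_k,\ T_m\}$$
when $Q_{k,k}$ is invertible for all $k\leq\min\{p,m-1\}$.

\item Hu and Olive showed that $\Tinf(0)$ does not depend on $M$ if $\rank Q=p$ \cite{HO21a}, and that it is never smaller than its value for $M=0$ \cite{HO22}. Further classes of systems are treated in \cite{HO21b,HO26a,HOX26}.

\item The closest work, and our starting point, is \cite{HO25}. There Hu and Olive differentiate the equations that correspond to degenerate rows of $Q$, so that the derivatives of $M$ at $x=0$ produce new rows. When this procedure terminates, it gives $\Tinf(0)$.

\item For quasilinear systems, control times were obtained in \cite{Li10,Hu15}. Every time larger than $\TCN$ is reached in \cite{CN20}, for $F=0$ and under the above invertibility condition on $Q$.
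\end{itemize}

The procedure of \cite{HO25} suggests that the internal coupling acts as a reflection of lower order at $x=0$. We show that a control can use these weak reflections to beat $\Tinf(0)$ when the datum has derivatives to spare, even if $\rank Q=p$. We then study to what extent they survive nonlinear perturbations.

\subsection{Main results}

We first define a formal reflection matrix. For $1\leq i\leq n$, let $a_{i,-1}=0$ and let $a_{i,j}:[0,1]\to\R^n$, $j\geq0$, be given by
\begin{equation}\label{amp0}
(\Lambda^{-1}-\lambda_i^{-1})a_{i,j}+a_{i,j-1}'-\Lambda^{-1}Ma_{i,j-1}=0,\qquad
e_i^\tr a_{i,j}(0)=\begin{cases}1&\text{if }j=0,\\0&\text{if }j\geq1.\end{cases}
\end{equation}
The equation of index $j$ gives all components of $a_{i,j}$ but the $i$-th. The $i$-th component of the equation of index $j+1$ is a scalar linear ODE for the remaining one. Let $U_j$ be the matrix with columns $a_{i,j}(0)$. It is computed algebraically from finitely many derivatives of $\Lambda,M$ at $x=0$. We have $U_0=\Id$, the diagonal of $U_1$ is zero, and
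$$(U_1)_{\alpha i}=\frac{\lambda_i(0)\,m_{\alpha i}(0)}{\lambda_i(0)-\lambda_\alpha(0)}\qquad(\alpha\neq i).$$
The \emph{reflection matrix} $S\in\R[[z]]^{p\times m}$ is the formal power series defined by
$$\Gamma=\begin{pmatrix}\Gamma_-&\Gamma_+\end{pmatrix}=\begin{pmatrix}-Q&\Id_p\end{pmatrix}\sum_{j\geq0}U_jz^j,\qquad S=-\Gamma_+^{-1}\Gamma_- .$$
Its first two coefficients are
\begin{equation}\label{S1}
S(0)=Q,\qquad S'(0)=\begin{pmatrix}Q&-\Id_p\end{pmatrix}U_1\begin{pmatrix}\Id_m\\Q\end{pmatrix}.
\end{equation}

For $1\leq k\leq p$ and $\sigma\in\N$, let $l_k(\sigma)$ be the smallest $l\in\{0,\ldots,m\}$ such that
\begin{equation}\label{lk}
z^\sigma S_{k,m}=S_{k,l}\,\Theta\quad\text{for some }\Theta\in\R[[z]]^{l\times m}.
\end{equation}
For $l=0$ this means $S_{k,m}=0$. The sequence $l_k(\sigma)$ is nonincreasing in $\sigma$, and $l_k(\infty)$ denotes its limit. We put
$$T^*(\sigma)=\max_{1\leq k\leq p}\{T_{m+k}+T_{l_k(\sigma)},\ T_m\}.$$

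\begin{theorem}\label{thm lin}
Let $\sigma\in\N\cup\{\infty\}$. Then $\Tinf(\sigma)\geq T^*(\sigma)$. If the first $n^*$ rows of $S$ are linearly independent over the field $\R((z))$ of formal Laurent series, then
$$\Tinf(\sigma)=T^*(\sigma).$$
\end{theorem}

The rank condition plays the role of the termination assumption of \cite{HO25}. For quasilinear systems we need two more notions. Recall that a $k\times l$ matrix over $\R[[z]]$ of rank $k$ has a Smith form
$$P\begin{pmatrix}\diag(z^{d_1},\ldots,z^{d_k})&0\end{pmatrix}\tilde P,\qquad d_1\geq\cdots\geq d_k\geq0,$$
with $P,\tilde P$ invertible over $\R[[z]]$.

\begin{definition}
Let $\kappa\in\N$.
\begin{itemize}
\item A $k\times l$ matrix over $\R[[z]]$ is \emph{$\kappa$-stable} if it has rank $k$ and its exponents satisfy $d_1\leq\kappa+1$ and $d_j\leq\kappa$ for $j\geq2$.
\item Every system \eqref{nl} is of \emph{type $0$}. It is of \emph{type $1$} if $b$ is linear and $A(0,y)$ is diagonal for all small $y$. It is of \emph{type $\kappa$} for every $\kappa$ if $b$ is linear and the equations are linear for $x$ near $0$.
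\end{itemize}
\end{definition}

Type $1$ includes the semilinear systems and the systems in Riemann invariants with the boundary condition of \eqref{lin}.

\begin{theorem}\label{thm nl}
Let \eqref{nl} be of type $\kappa$. Let $l_k^\kappa$ be the smallest $l$ such that $S_{k,l}$ is $\kappa$-stable, and $l_k^\kappa=m$ if there is none. Then
$$T^*(\infty)\leq\Tnl\leq\max_{1\leq k\leq p}\{T_{m+k}+T_{l_k^\kappa},\ T_m\}.$$
In particular, $\Tnl=\TCN$ if $S_{k,k}$ is $\kappa$-stable for every $k\leq n^*$.
\end{theorem}

For regular data and generic $M(0)$, these theorems remove or weaken the condition of Coron and Nguyen on $Q$.

\begin{corollary}\label{cor}
Let $\Lambda$ and $Q$ be arbitrary. If $M(0)$ lies outside a proper algebraic subset of $\R^{n\times n}$, which depends only on $\Lambda(0)$ and $Q$, then:
\begin{enumerate}[(i)]
\item $\Tinf(\sigma)=\TCN$ for $1\leq\sigma\leq\infty$;
\item $\Tnl=\TCN$ for every system \eqref{nl} of type $1$;
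\item $\Tnl=\TCN$ for every system \eqref{nl}, provided that $\rank Q_{k,k}\geq k-1$ for all $k\leq n^*$.
\end{enumerate}
\end{corollary}

A quasilinear system can therefore be controllable before the minimal $L^2$ time of its linearization (see Section \ref{sect beam}). The opposite also happens. The two smallest ways for a matrix of full row rank not to be $0$-stable are to have the exponents $(2)$ or $(1,1)$, and neither can be allowed in Theorem \ref{thm nl}.

\begin{theorem}\label{thm cex}
Consider the two systems \eqref{nl} with $A=\Lambda$, $F=My$ and
\begin{align}
&\Lambda=\diag(-1,-\tfrac12,1),&&m_{31}(x)=4x,&&b=y_2(y_1+y_2),\label{ex1}\\
&\Lambda=\diag(-2,-1,-\tfrac12,\tfrac23,1),&&m_{41}=\tfrac43,\ m_{52}=2,&&b=\big(y_3(y_2+y_3),\,-y_3y_1\big),\label{ex2}
\end{align}
the other entries of $M$ being zero. For both, $\Tinf(\sigma)=2$ for every $\sigma$, whereas $\Tnl=3$. Moreover, for $T<3$ and any $q$, there are data in $C_c^\infty(0,1)^n$, arbitrarily small in $C^q$, for which no $C^1$ solution of any size vanishes at time $T$.
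\end{theorem}

We do not claim that stability is necessary for each individual system, and we do not discuss controllability at the critical time itself.

Several tools below are classical. Progressing waves and their use in the reflection of singularities come from \cite{Lax57,Tay75}. The Smith exponents describe what is called the structure at infinity in the inversion of finite-dimensional systems, a subject that goes back to \cite{Sil69}. Section \ref{sect compact} is a variant of the compactness--uniqueness method (see \cite{DO18,HO21a}). Lemma \ref{lem ode} is a scalar case of the positive symmetric systems used in \cite{Mos66}. Our Nash--Moser iteration follows \cite{SR89}; for earlier uses of such schemes in control, see \cite{Bea05,ACO17}.

\paragraph{Organization of the paper.}
Section \ref{sect prelim} collects facts on progressing waves and characteristics. In Section \ref{sect inverse} we invert the linearized systems under a support constraint. Theorems \ref{thm lin} and \ref{thm nl} are deduced in Sections \ref{sect lin} and \ref{sect nl}. Section \ref{sect app} contains the proofs of Corollary \ref{cor} and Theorem \ref{thm cex}, together with two applications.

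\section{Preliminary results}\label{sect prelim}

\subsection{Progressing waves}\label{sect waves}

On the strip $\R\times[0,1]$, consider
\begin{equation}\label{LB}
L=\partial_x+\mu(t,x)\partial_t-V(t,x),\qquad B(t)=\begin{pmatrix}-\tilde Q(t)&\Id_p\end{pmatrix},
\end{equation}
where $\mu=\diag(\mu_1,\ldots,\mu_n)$ has distinct entries. The coefficients are smooth and do not depend on $t$ for large $|t|$. System \eqref{lin} corresponds to $\mu=\Lambda^{-1}$, $V=\Lambda^{-1}M$ and $\tilde Q=Q$.

Let $X_i=\partial_x+\mu_i\partial_t$, and let $\psi_i$ solve $X_i\psi_i=0$, $\psi_i(t,0)=t$. Then $\partial_t\psi_i>0$, and the level sets of $\psi_i$ are the $i$-th characteristics. As in \eqref{amp0}, and with the same conditions at $x=0$, we define $a_{i,j}(t,x)$ by
$$\partial_t\psi_i\,(\mu-\mu_i)a_{i,j}+La_{i,j-1}=0 .$$
The transport equations for $\psi_i$ and $e_i^\tr a_{i,j}$ give their $x$-derivatives at $x=0$. Hence the matrix $U_j(t)$ with columns $a_{i,j}(t,0)$ is a smooth function of finitely many derivatives of $\mu,V$ at the point $(t,0)$.

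Given $N\geq1$ and $g:\R\to\R^n$, we set
$$Wg=\sum_{i=1}^n\sum_{j=0}^Na_{i,j}\;g_i^{(N-j)}\circ\psi_i .$$
The sum $LWg$ telescopes, and we obtain
\begin{equation}\label{LW}
LWg=\sum_{i=1}^n(La_{i,N})\,g_i\circ\psi_i,\qquad (Wg)(\cdot,0)=\sum_{j=0}^NU_j\,g^{(N-j)}.
\end{equation}

A \emph{symbol} is a formal series $\sum_{j\geq j_0}c_j(t)z^j$ with smooth matrix coefficients, where $z$ stands for $\partial_t^{-1}$. Symbols are multiplied by the associative Leibniz rule $z^jc=\sum_{\nu\geq0}\binom{-j}{\nu}c^{(\nu)}z^{j+\nu}$. A symbol with an invertible leading coefficient is invertible. We put
$$\bGa=\begin{pmatrix}\bGa_-&\bGa_+\end{pmatrix}=B(t)\sum_{j\geq0}U_j(t)z^j,\qquad\bS=-\bGa_+^{-1}\bGa_-=\tilde Q(t)+O(z).$$
For system \eqref{lin}, these are $\Gamma$ and $S$.

\subsection{Singularities in the linear system}

In this subsection $L,B$ are those of \eqref{lin}, so that $\psi_i(t,x)=t-\int_0^x\lambda_i^{-1}$. Fix $\epsilon>0$. For $c=\sum c_jz^j\in\R((z))$, choose $\phi\in C_c^\infty(-\epsilon,\epsilon)$ with $\phi^{(j-1)}(0)=c_j$ for all $j\geq1$. We write $c*g$ for the convolution of $g$ with
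$$\sum_{j\leq0}c_j\delta^{(-j)}+\mathbf 1_{t>0}\,\phi .$$
This kernel is supported in $[0,\epsilon]$ and is smooth outside $0$. Its Fourier transform has the asymptotic expansion $c(1/(\mathrm i\tau))$. Consequently $c*(\tilde c*g)-(c\tilde c)*g$ is smooth. Moreover, if $c=O(z^d)$ and $g$ is $H^s$ near a point, then $c*g$ is $H^{s+d}$ near that point.

\begin{lemma}\label{lem sing}
\begin{enumerate}[(i)]
\item Let $y\in C^0([0,1];L^2_{\rm loc}(\R)^n)$ satisfy $Ly=0$ and $y(\cdot,0)\in H^\sigma_{\rm loc}$, with $\sigma\in\N$. There is $g\in H^{N+\sigma}_{\rm loc}$ such that $y-Wg$ is $C^{N-1}$ and vanishes at $x=0$.
\item If $g\in H^N_{\rm loc}$ and $(Wg)(\cdot,x_0)$ is $H^{N-1}$ near $t_0$, then each $g_i$ is $H^{2N-1}$ near $\psi_i(t_0,x_0)$.
\item If $g\in H^N_{\rm loc}$ and $B(Wg)(\cdot,0)=0$ near $t_0$, then $g_+-S*g_-$ is $H^{2N}$ near $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
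For fixed $x_0$, $(Wg)(\cdot,x_0)$ is an ordinary differential operator of order $N$ applied to the vector $(g_i(\psi_i(\cdot,x_0)))_i$. Its leading coefficient is diagonal and invertible. This proves (ii), and allows us to solve $(Wg)(\cdot,0)=y(\cdot,0)$ with $g\in H^{N+\sigma}_{\rm loc}\subset C^{N-1}$. By \eqref{LW}, $y-Wg$ then solves a Cauchy problem in the variable $x$ with zero datum and a $C^{N-1}$ source, which gives (i). In (iii), \eqref{LW} shows that $(z^{-N}\Gamma)*g$ is $H^{N+1}$ near $t_0$, and we convolve with $z^N\Gamma_+^{-1}$.
\end{proof}

\subsection{The control domain}\label{sect domain}

Let $\rho\in\{0,\ldots,p\}$, $l_0=0$, $l_1,\ldots,l_\rho\in\{1,\ldots,m\}$ and $T$ satisfy
\begin{equation}\label{T}
T>T_{m+k}+T_{l_k}\quad(1\leq k\leq\rho),\qquad T>T_{m+\rho+1}+T_m .
\end{equation}
With the convention $1/\lambda_{n+1}=0$, define
$$\gamma(x)=T-\int_x^1\Big(\frac1{\lambda_{m+\rho+1}}+\epsilon\Big),\qquad\gamma_0=\gamma(0),\qquad\Omega=\{(t,x)\mid0\leq x\leq1,\ 0\leq t\leq\gamma(x)\}.$$
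Let $\tau_k=T-T_{m+k}$ for $1\leq k\leq\rho$, $\tau_0=-\infty$ and $\tau_{\rho+1}=+\infty$. We fix $\epsilon>0$ so small that
$$\gamma_0>T_m+2\epsilon,\qquad\tau_k>T_{l_k}+3\epsilon,\qquad\gamma'<1/\lambda_{m+k}\qquad(1\leq k\leq\rho).$$
We also fix a smooth partition of unity $\chi_0,\ldots,\chi_\rho$ of $\R$ with $\supp\chi_k\subset(\tau_k-2\epsilon,\tau_{k+1}-\epsilon)$.

Follow an $i$-th characteristic of \eqref{lin} to the right, that is, with $x$ increasing. Then $t$ decreases if $i\leq m$ and increases otherwise, while $t-\gamma(x)$ increases if $m<i\leq m+\rho$ and decreases otherwise. Starting from a point of $\Omega$, the characteristic therefore stays in $\Omega$ under the following conditions:
\begin{center}
\begin{tabular}{l|c|c}
&to the right&to the left\\\hline
$i\leq m$&$\psi_i\geq T_i$&$\psi_i\leq\gamma_0$\\
$i=m+k$, $1\leq k\leq\rho$&$\psi_i\leq\tau_k$&$\psi_i\geq0$\\
$i>m+\rho$&always&(not needed)
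\end{tabular}
\end{center}
In each of the first two rows the two ranges overlap. The table remains valid, with slightly different $T_i$ and $\tau_k$, when $\mu$ is uniformly close to $\Lambda^{-1}$. For all such $\mu$ we thus have:
\begin{enumerate}[(G1)]
\item There are smooth functions $\omega_i(t,x)$, independent of $\mu$, such that the $i$-th characteristic stays in $\Omega$ to the right of any point of $\Omega\cap\supp\omega_i$, and to the left of any point of $\Omega\cap\supp(1-\omega_i)$.
\item If $t\in[0,\gamma_0]\cap\supp\chi_k$, and if $i\leq l_k$ or $i>m+k$, the whole $i$-th characteristic through $(t,0)$ lies in $\Omega$.
\end{enumerate}

For $s\in\N\cup\{\infty\}$, let $\cX^s$ be the space of functions in $C^s(\R\times[0,1])^n$ supported in $\Omega$. Let $\cZ^s$ be the space of functions in $C^s(\R)^p$ supported in $[0,\gamma_0]$, and let $\cY^s=\cX^s\times\cZ^s$.

For any finite $\bar s$ there are smoothing operators $\Pi_\theta:\cX^0\to\cX^\infty$, $\theta\geq1$, such that
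\begin{equation}\label{smooth}
\|\Pi_\theta w\|_s\leq C\theta^{s-s'}\|w\|_{s'},\qquad\|w-\Pi_\theta w\|_{s'}\leq C\theta^{s'-s}\|w\|_s\qquad(s'\leq s\leq\bar s).
\end{equation}
Indeed, map $\Omega$ onto $[0,1]^2$ by $t\mapsto t/\gamma(x)$ and split $w$ into four pieces, supported in the corner squares of side $2/3$. Convolve each piece with $\theta^2\varrho(\pm\theta t)\varrho(\pm\theta x)$, where $\varrho\in C_c^\infty(0,1/3)$ has integral $1$ and vanishing moments of orders $1,\ldots,\bar s$. The signs are chosen so that the support stays in $0\leq t\leq1$ and no value beyond the adjacent side $x=0$ or $x=1$ is used. The same construction shows that $\cY^\infty$ is dense in $\cY^s$.

\section{A right inverse for the linearized systems}\label{sect inverse}

\subsection{General ideas and main result}

The errors made in an iteration are located wherever the approximate solution is nonzero. We therefore solve the linearized systems with sources and solutions supported in the same set $\Omega$. We first do so up to a smoothing error, in the interior and then at $x=0$, and we remove this error afterwards.

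Let
$$\Phi(y)=\Big(\partial_ty+A(x,y)\partial_xy-F(x,y),\ \ y_+(\cdot,0)-b(y_-(\cdot,0))\Big).$$
In this section $\bar y$ is a small smooth function on the strip, supported in $\{-1\leq t\leq\gamma(x)\}$. Let $R$ be the matrix of eigenvectors of $A(x,\bar y)$ that is close to $\Id$ and has diagonal entries $1$. Then
$$\Phi'(\bar y)(Rw)=\big(AR\,Lw,\ R_0\,Bw(\cdot,0)\big),$$
where $L,B$ have the form \eqref{LB} and $R_0(t)$ is a $p\times p$ matrix close to $\Id$. All the coefficients are smooth functions of $x,\bar y,\nabla\bar y$. We set $\cP w=\cP[\bar y]w=(Lw,Bw(\cdot,0))$.

By Section \ref{sect waves}, each coefficient of $\bS-S$ is a smooth function of finitely many derivatives of $\bar y$ at $(t,0)$, and it vanishes when they do. If the system is of type $\kappa$, then
\begin{equation}\label{type}
\bS-S=O(z^\kappa).
\end{equation}
Indeed, this is trivial for $\kappa=0$. For type $1$ we have $R=\Id$ at $x=0$, so $\tilde Q=Q$. In the remaining case $\bS=S$.

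We work with families $E=E[\bar y]$ of linear operators between spaces of $C^s$ functions supported in a fixed compact set.

\begin{definition}
A family $E$ has \emph{order} $d\in\mathbb Z$ if there is $r\in\N$ with the following property. For every $s\in\N$ with $s+d\geq r$, there are $\delta_s,C_s>0$ such that $E[\bar y]$ maps $C^{s+d}$ into $C^s$ when $\|\bar y\|_r\leq\delta_s$, and
\begin{align}
\|E[\bar y]f\|_s&\leq C_s\big(\|f\|_{s+d}+\|\bar y\|_{s+r}\|f\|_r\big)&&\text{if }\|\bar y\|_r\leq\delta_s,\label{tame}\\
\|E[\bar y]f-E[0]f\|_s&\leq C_s\|\bar y\|_{s+r}\|f\|_{s+r}&&\text{if }\|\bar y\|_{s+r}\leq\delta_s.\label{lip}
\end{align}
\end{definition}

The integer $r$ can always be increased, and orders add under composition. The following operations have order $0$:
\begin{itemize}
\item multiplication by a smooth function of $(t,x)$ and of finitely many derivatives of $\bar y,\psi_i,a_{i,j}$;
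\item composition with $\psi_i$, and restriction to $x=0$ or $x=1$;
\item solving $X_i\eta=c\eta+f$ with data at $x=0$ or $x=1$, where $c$ is such a multiplier.
\end{itemize}
This follows by integration along the characteristics and from the standard estimates for products, compositions and inverses in $C^s$ \cite[Appendix A]{Hor76}.

\begin{theorem}\label{thm inverse}
Let \eqref{nl} be of type $\kappa$. Assume \eqref{T}, and that $S_{k,l_k}$ is $\kappa$-stable for $1\leq k\leq\rho$. Then there is a family $\Psi[\bar y]:\cY^{s+\kappa+1}\to\cX^s$ that satisfies \eqref{tame} with $d=\kappa+1$ and $\Phi'(\bar y)\Psi[\bar y]=\Id$.
\end{theorem}

It is enough to prove this with $\cP$ in place of $\Phi'(\bar y)$.

\subsection{Interior sources}

\begin{lemma}\label{lem int}
There is a family $E_1:\cX^s\to\cX^s$ of order $0$ such that $LE_1-\Id$ has order $-1$.
\end{lemma}

\begin{proof}
For $e\in\{0,1\}$, let $G_i^ef$ be the solution to $(X_i-v_{ii})\eta=f$ that vanishes at $x=e$. Put
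$$G_if=G_i^0(\omega_if)+G_i^1((1-\omega_i)f),\qquad G=\diag(G_1,\ldots,G_n).$$
By (G1), $G$ preserves the support in $\Omega$. If $\tilde V$ is the off-diagonal part of $V$, then $LG=\Id-\tilde VG$. Thus $E_1=G(\Id+\tilde VG)$ satisfies $LE_1=\Id-(\tilde VG)^2$.

It remains to show that $f\mapsto\zeta=G_i^e(c\eta)$ has order $-1$, where $\eta=G_jf$, $i\neq j$ and $c$ is a multiplier. The functions $\eta,X_j\eta,\zeta,X_i\zeta$ are obtained from $f$ by families of order $0$. Since $\mu_i\neq\mu_j$, we have $[X_i,X_j]=\tilde c\,(X_j-X_i)$ for a multiplier $\tilde c$. Hence
$$(X_i-v_{ii}-\tilde c)X_j\zeta=(X_jv_{ii})\zeta+X_j(c\eta)-\tilde cX_i\zeta .$$
At $x=e$ we have $\zeta=0$, so that $X_j\zeta=X_i\zeta=c\eta$ there. Therefore $f\mapsto X_j\zeta$ also has order $0$. The fields $X_i,X_j$ span all directions, and the claim follows.
\end{proof}

\subsection{Boundary sources}

The extra unit allowed for $d_1$ in the definition of stability leads to a singular ODE, whose leading coefficient is small and may change sign.

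\begin{lemma}\label{lem ode}
Let $\alpha=\alpha[\bar y]$ be a real scalar multiplier depending on $t$ only, supported in $[0,\gamma_0]$, with $\alpha[0]=0$. There is a family $\cR$ of order $0$ that preserves the support in $[0,\gamma_0]$ and satisfies $(1+\alpha\partial_t)\cR=\Id$. Moreover, $\alpha\cR$ has order $-1$.
\end{lemma}

\begin{proof}
Let $\varphi_\tau$ be the flow of $\alpha\partial_t$, and put
$$\zeta(t)=\cR h(t)=\int_0^\infty e^{-\tau}h(\varphi_{-\tau}(t))\,d\tau .$$
Then $\|\zeta\|_0\leq\|h\|_0$, and $\zeta=h$ wherever $\alpha=0$. For $j\geq1$ and any $\nu>\|\alpha'\|_0$, we have $\partial_t^j\varphi_{-\tau}=O(e^{j\nu\tau})$. So if $h\in C^{s+1}$ and $(s+1)\|\alpha'\|_0\leq1/2$, then $\zeta\in C^{s+1}$. An integration by parts in $\tau$ gives $\zeta+\alpha\zeta'=h$.

Differentiate this equation $j\leq s$ times and evaluate it at a maximum point of $|\zeta^{(j)}|$, where $\zeta^{(j+1)}=0$. By interpolation,
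$$\|\zeta\|_s\leq C_s\big(\|h\|_s+\|\alpha\|_1\|\zeta\|_s+\|\alpha\|_{s+1}\|\zeta\|_0\big).$$
The middle term is absorbed when $\delta_s$ is small. This gives \eqref{tame}, which extends to $h\in C^s$ by density. Estimate \eqref{lip} follows from $\zeta-h=-\alpha\zeta'$. The last claim follows from $(\alpha\zeta)'=\alpha'\zeta+h-\zeta$.
\end{proof}

\begin{lemma}\label{lem bdry}
There is a family $E_2:\cZ^{s+\kappa+1}\to\cX^s$ of order $\kappa+1$ such that $h\mapsto\cP E_2h-(0,h)$ has order $-1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: formal inversion.} For $0\leq k\leq\rho$ we construct an $n\times p$ symbol $\bG_k=O(z^{-\kappa-1})$, whose rows of index $l_k+1,\ldots,m+k$ vanish, such that
\begin{equation}\label{Gk}
\bGa\bG_k=(\Delta_{k,0}+\Delta_{k,1}z+\cdots)\,\diag\big(\alpha_kz^{-1}+1+O(z),\ \Id_{p-1}\big).
\end{equation}
Here $\Delta_{k,0}$ is invertible, and the scalar $\alpha_k(t)$ vanishes when $\bar y$ and all its derivatives vanish at $(t,0)$. For $k=0$ we take $\bG_0=\begin{psmallmatrix}0\\\Id_p\end{psmallmatrix}$ and $\alpha_0=0$.

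Let $k\geq1$ and $l=l_k$. By the Smith form and $\kappa$-stability, there are matrices $P,\Theta$ over $\R[[z]]$, with $P$ invertible, such that $S_{k,l}\Theta=z^\kappa P\diag(z,\Id_{k-1})$. By \eqref{type}, the symbol
$$\Xi=P^{-1}\bS_{k,l}\,\Theta z^{-\kappa}=\begin{pmatrix}\Xi_{11}&\Xi_{12}\\\Xi_{21}&\Xi_{22}\end{pmatrix}\qquad(\Xi_{11}\text{ scalar})$$
contains no negative power of $z$. It equals $\diag(z,\Id_{k-1})$ for $\bar y=0$. Hence, for small $\bar y$, the block $\Xi_{22}$ is invertible and
$$\xi=\Xi_{11}-\Xi_{12}\Xi_{22}^{-1}\Xi_{21}=\xi_0+\xi_1z+\cdots$$
has $\xi_0$ close to $0$ and $\xi_1$ close to $1$. Define
$$\bTh=\Theta z^{-\kappa}\begin{pmatrix}1&0\\\Xi_{21}&\Xi_{22}\end{pmatrix}^{-1}\diag(z^{-1},\Id_{k-1}).$$
Then
$$\bS_{k,l}\bTh=P\begin{pmatrix}\xi_1&\Xi_{12}\Xi_{22}^{-1}\\0&\Id_{k-1}\end{pmatrix}\diag(\xi_1^{-1}\xi z^{-1},\Id_{k-1}).$$
Let $\bG_k$ be the matrix of the formal map $h\mapsto g$ given by
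$$g_-=-\begin{pmatrix}\bTh\\0\end{pmatrix}(h_1,\ldots,h_k)^\tr,\qquad
g_{m+j}=\begin{cases}0&\text{if }j\leq k,\\h_j+(\bS g_-)_j&\text{if }j>k.\end{cases}$$
Since $\bGa=\bGa_+\begin{pmatrix}-\bS&\Id_p\end{pmatrix}$, we get $\bGa\bG_k=\bGa_+\diag(\bS_{k,l}\bTh,\Id_{p-k})$. This is \eqref{Gk} with $\alpha_k=\xi_0/\xi_1$.

\textbf{Step 2: from symbols to operators.} Let $N=\kappa+2$. Fix a smooth function $\vartheta$, equal to $0$ for $t\leq0$ and to $1$ for $t\geq\gamma_0$, and set
$$Jh(t)=\int_0^th-\vartheta(t)\int_\R h .$$
This operator preserves the support in $[0,\gamma_0]$ and has order $-1$. Moreover, $\partial_tJh-h=-\vartheta'\int_\R h$ is smooth. For a symbol $c=O(z)$, put $\Op(c)=\sum_{j=1}^Nc_jJ^j$. By the Leibniz formula,
\begin{equation}\label{op}
\Big(\sum_{j=0}^NBU_j\partial_t^{N-j}\Big)\Op(c)-[\bGa z^{-N}c]\quad\text{has order }-1.
\end{equation}
The bracket denotes the differential operator obtained by discarding the positive powers of $z$ and replacing $z^{-1}$ by $\partial_t$.

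We use this with $c=z^N\bG_k\chi_k$. By \eqref{Gk},
\begin{equation}\label{bracket}
[\bGa\bG_k\chi_k]=\chi_k\Delta_{k,0}\diag(1+\alpha_k\partial_t,\Id_{p-1})+(\chi_k'\Delta_{k,0}+\chi_k\Delta_{k,1})\diag(\alpha_k,0).
\end{equation}
The function $\alpha_k$ vanishes for $t\geq\gamma_0$, because of the support of $\bar y$. For $k\geq1$ we multiply it by a cutoff equal to $1$ on $\supp\chi_k$ and to $0$ for $t\leq0$. This does not change the right-hand side of \eqref{bracket}. Let $\cR_k$ be the corresponding family of Lemma \ref{lem ode}, and define
$$g=\sum_{k=0}^\rho\Op(z^N\bG_k\chi_k)\diag(\cR_k,\Id_{p-1})\Delta_{k,0}^{-1}h,\qquad E_2h=Wg .$$
Only finitely many coefficients of the symbols occur here, and all of them are multipliers. The $k$-th term of $g$ is supported in $[0,\gamma_0]\cap\supp\chi_k$, and its components of index $l_k+1,\ldots,m+k$ vanish. By (G2), $Wg$ is supported in $\Omega$.

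The family $h\mapsto g$ has order $-1$. Thus $E_2$ has order $N-1=\kappa+1$, and $LE_2$ has order $-1$ by \eqref{LW}. Finally, \eqref{LW}, \eqref{op}, \eqref{bracket} and Lemma \ref{lem ode} show that $B(E_2h)(\cdot,0)$ equals $\sum_k\chi_kh=h$ up to a family of order $-1$.
\end{proof}

\subsection{Removal of the compact error}\label{sect compact}

\begin{proof}[Proof of Theorem \ref{thm inverse}]
Set $E(f,h)=E_1f+E_2\big(h-B(E_1f)(\cdot,0)\big)$. By Lemmas \ref{lem int} and \ref{lem bdry}, $E$ has order $\kappa+1$ and
$$\cP E=\Id-K,\qquad K\text{ of order }-1 .$$
In particular, $K$ is compact on $\cY^s$ for $s$ large and $\bar y$ small.

\textbf{Step 1: $\cP[0]$ maps $\cX^\infty$ onto $\cY^\infty$.} We use complex scalars in this step. If $f\in\cY^s$ and $(\Id-K[0])f$ is smooth, then $f$ is smooth. By the Fredholm alternative, $(\Id-K[0])\cY^\infty$ therefore has finite codimension in $\cY^\infty$. Hence $\mathcal N=\cY^\infty/\cP[0]\cX^\infty$ has finite dimension. The operator $\partial_t$ commutes with $\cP[0]$, so it acts on $\mathcal N$. We show that $\partial_t-\lambda$ is onto on $\mathcal N$ for every $\lambda\in\mathbb C$, which forces $\mathcal N=0$.

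Write $\hat f=\int_\R e^{-\lambda t}f\,dt$. Given $(f,h)\in\cY^\infty$, choose a solution $v(x)$ to the ODE
$$v'+\Lambda^{-1}(\lambda-M)v=\hat f,\qquad Bv(0)=\hat h .$$
Take $\phi\in C_c^\infty(0,\gamma_0)$ with $\hat\phi=1$, and let $e=(f,h)-\cP[0](\phi v)$. Then $\hat e=0$. Consequently $\int_0^te^{\lambda(t-\tau)}e(\tau)\,d\tau$ belongs to $\cY^\infty$, and $\partial_t-\lambda$ maps it to $e$.

\textbf{Step 2: correction of finite rank.} Fix a large $s_0$. The operator $\Id-K[0]$ has index $0$ on $\cY^{s_0}$, in which $\cY^\infty$ is dense. So there are finitely many $\ell_\nu\in(\cY^{s_0})'$ and $f_\nu\in\cY^\infty$ such that $\Id-K[0]+\sum\ell_\nu(\cdot)f_\nu$ is invertible. By Step 1, $f_\nu=\cP[0]w_\nu$ with $w_\nu\in\cX^\infty$. We replace $E$ by $E+\sum\ell_\nu(\cdot)w_\nu$. The new $K$ still has order $-1$, with some $r\geq s_0$. Now $\Id-K[0]$ is injective, hence invertible, on $\cY^{r+1}$.

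\textbf{Step 3: perturbation.} Let $f\in\cY^s$ with $s\geq2r+1$, and let $\tilde f=(\Id-K[\bar y])f$. From \eqref{tame} and interpolation,
\begin{equation}\label{apriori}
\|f\|_s\leq C_s\big(\|\tilde f\|_s+(1+\|\bar y\|_{s+r})\|f\|_r\big).
\end{equation}
From Step 2 and \eqref{lip},
$$\|f\|_{r+1}\leq C\big(\|\tilde f\|_{r+1}+\|\bar y\|_{2r+1}\|f\|_{2r+1}\big).$$
We bound $\|f\|_{2r+1}$ by \eqref{apriori}. If $\|\bar y\|_{3r+1}$ is small, this yields $\|f\|_{r+1}\leq C\|\tilde f\|_{2r+1}$. Thus $\Id-K[\bar y]$ is injective, hence invertible, on $\cY^s$. By \eqref{apriori}, its inverse satisfies \eqref{tame} with $d=0$ and $3r+1$ in place of $r$. The right inverse of $\cP$ is $E(\Id-K)^{-1}$.
\end{proof}

\section{The minimal control time of linear systems}\label{sect lin}

In this section $L,B,W$ refer to system \eqref{lin}. When we solve a Cauchy problem in $t$, we first extend the coefficients and the data to $x\in\R$, keeping the speeds away from zero.

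\subsection{Lower bound}

\begin{proposition}\label{prop lower}
Let $\sigma\in\N$ and $0<T<T^*(\sigma)$. There is $y^0\in H^\sigma(0,1)^n$, with compact support in $(0,1)$, that no $L^2$ control steers to zero in time $T$.
\end{proposition}

\begin{proof}
One of the following three cases holds. In each of them we choose an index $i$ and a time $t_0$.
\begin{enumerate}[(a)]
\item $T<T_m$. Take $i=m$ and $t_0\in(T,T_m)$.
\item $T<T_{m+1}$. Take $i=m+1$ and $t_0\in(T-T_{m+1},0)$.
\item $T<T_{m+k}+T_{l+1}$ for some $k$, where $l=l_k(\sigma)-1\geq0$. Take $t_0\in(0,T_{l+1})$ with $t_0>T-T_{m+k}$. Take $i\in\{l+1,\ldots,m\}$ such that $z^\sigma S_{k,m}e_i\notin S_{k,l}\R[[z]]^l$.
\end{enumerate}
In case (c) there is a row vector $\ell\in\R((z))^{1\times k}$ such that
\begin{equation}\label{ell}
\ell S_{k,l}=O(z^{\sigma+1}),\qquad\ell S_{k,m}e_i=1 .
\end{equation}
Indeed, in a basis given by the Smith form, the module $S_{k,l}\R[[z]]^l$ consists of the vectors whose $j$-th coordinate has order at least $d_j\in\N\cup\{\infty\}$ for each $j$. Some coordinate of $z^\sigma S_{k,m}e_i$ has order less than $d_j$, and $\ell$ is this coordinate form, suitably normalized. Let $d\geq0$ be such that $\ell=O(z^{-d})$, and let $d=0$ in cases (a) and (b). We fix $N\geq d+\sigma+2$.

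Choose $h\in H^{N+\sigma}(\R)$, supported close to $t_0$, that is not $H^{N+\sigma+1}$ in any neighborhood of $t_0$. Let $g^0=he_i$ and $y^0=(Wg^0)(0,\cdot)$. Then $y^0\in H^\sigma$ has compact support in $(0,1)$. By \eqref{LW} and a Cauchy problem in $t$, there is a solution $Y$ to $LY=0$ on the strip with $Y(0,\cdot)=y^0$ and $Y-Wg^0\in C^{N-1}$.

Suppose that a solution $y$ to \eqref{lin} goes from $y^0$ to $0$ in time $T$. Extend it by $Y$ for $t<0$ and by $0$ for $t>T$, and let $g\in H^N_{\rm loc}$ be given by Lemma \ref{lem sing}(i). Then $W(g-g^0)$ is $C^{N-1}$ for $t<0$, and $Wg$ is $C^{N-1}$ for $t>T$. By Lemma \ref{lem sing}(ii), the following holds near $t_0$:
\begin{itemize}
\item $g_j-g_j^0\in H^{2N-1}$ if the characteristic $\{\psi_j=t_0\}$ meets $\{t<0\}$;
\item $g_j\in H^{2N-1}$ if it meets $\{t>T\}$.
\end{itemize}
In cases (a) and (b) both statements apply to $j=i$. Thus $h$ is $H^{2N-1}$ near $t_0$, a contradiction.

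In case (c) the first statement applies to $l<j\leq m$, and the second to $m<j\leq m+k$. The first $k$ rows of Lemma \ref{lem sing}(iii) then give
$$S_{k,l}*(g_1,\ldots,g_l)^\tr+(S_{k,m}e_i)*h\in H^{2N-1}\quad\text{near }t_0 .$$
We convolve with $\ell$ and use \eqref{ell}. Since $g\in H^N_{\rm loc}$ and $2N-1-d\geq N+\sigma+1$, we find that $h$ is $H^{N+\sigma+1}$ near $t_0$. This is again a contradiction.
\end{proof}

This proves $\Tinf(\sigma)\geq T^*(\sigma)$ for finite $\sigma$. Suppose now that all smooth data can be steered to zero in time $T$. The control of minimal $L^2$ norm depends linearly on $y^0$, and this map has a closed graph. It is therefore bounded for some $H^\sigma$ norm with $\sigma$ finite. By density, all $H^\sigma$ data can be steered to zero, so that $T\geq T^*(\sigma)\geq T^*(\infty)$.

\subsection{Upper bound}

\begin{proof}[End of the proof of Theorem \ref{thm lin}]
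Since $T^*(\infty)=T^*(\sigma)$ for large $\sigma$, we may assume that $\sigma$ is finite. Let $T>T^*(\sigma)$, $\rho=n^*$ and $l_k=l_k(\sigma)$. By \eqref{lk} and the rank condition, $S_{k,l_k}$ has rank $k$ for $k\leq\rho$. It is thus $\kappa$-stable for large $\kappa$, and \eqref{lin} is of every type. Condition \eqref{T} is clear if $\rho=p$. If $\rho=m<p$, it follows from $l_m=m$ and $T_{2m}>T_{2m+1}$. Hence Theorem \ref{thm inverse} applies with $\bar y=0$. We fix $N$ so large that $\cP[0]w=(f,0)$ has a solution $w\in\cX^1$ for every $f\in\cX^{N-1}$.

\textbf{Step 1: the free solution.} Let $y^0\in H^\sigma(0,1)^n$, and let $Y$ solve the Cauchy problem $LY=0$, $Y(0,\cdot)=y^0$. For $j\leq\sigma$, $\partial_t^jY$ is a solution with an $L^2$ datum, so it has an $L^2_{\rm loc}$ trace on the noncharacteristic line $x=0$. Thus $Y(\cdot,0)\in H^\sigma_{\rm loc}$. Let $g^0\in H^{N+\sigma}_{\rm loc}$ be given by Lemma \ref{lem sing}(i).

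\textbf{Step 2: the new profiles.} For $1\leq k\leq\rho$, let $\Theta_k$ be the matrix in \eqref{lk}, completed by zero rows to an $m\times m$ matrix. Let $\Theta_0=0$. Then
\begin{equation}\label{kill}
S_{k,m}(\Id-z^{-\sigma}\Theta_k)=0\qquad(1\leq k\leq\rho).
\end{equation}
Let $\beta$ be a cutoff equal to $1$ for $t\leq T_m$ and to $0$ for $t\geq\gamma_0-2\epsilon$. Define
$$g_-=\sum_{k=0}^\rho\Big(\chi_k\beta g^0_--(z^{-\sigma}\Theta_k)*(\chi_k\beta g^0_-)\Big)\in H^N_{\rm loc}.$$
The $k$-th convolution affects only the components $i\leq l_k$, and only for $t>T_{l_k}$. Therefore $g_i=g_i^0$ for $t\leq T_i$, for all $i\leq m$. Also, $g_-=0$ for $t>\gamma_0-\epsilon$.

We take $g_+=g_+^0$ for $t\leq0$. For $t>0$ we continue $g_+$, in $H^N_{\rm loc}$, as the solution to $B(Wg)(\cdot,0)=0$. This is an ODE of order $N$ for $g_+$, with leading coefficient $\Id_p$.

We claim that
\begin{equation}\label{reg}
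g\in H^{2N}_{\rm loc}(\gamma_0-\epsilon,\infty),\qquad g_{m+j}\in H^{2N}_{\rm loc}(\tau_j-\epsilon,\infty)\quad(1\leq j\leq\rho).
\end{equation}
By Lemma \ref{lem sing}(iii), we may replace $g_+$ by $S*g_-$ in this claim. The first part is then clear. For the second, consider the contribution of the $k$-th term of $g_-$ to the $j$-th row of $S*g_-$. If $k\geq j$, it is smooth by \eqref{kill}. If $k<j$, it is smooth for $t>\tau_j-\epsilon$, because $\chi_k$ vanishes there.

\textbf{Step 3: conclusion.} Let $\tilde Y=Y+W(g-g^0)$. By construction, $\tilde Y=Y$ for $t\leq0$, and $B\tilde Y(t,0)=0$ for $t>0$. By \eqref{LW}, $L\tilde Y$ is $C^{N-1}$ and vanishes for $t\leq0$.

Consider the band $\gamma(x)-\epsilon/2\leq t\leq\gamma(x)$. The monotonicity of $t-\gamma(x)$ along the characteristics shows that, in this band, $\psi_{m+j}\geq\tau_j-\epsilon/2$ for $1\leq j\leq\rho$, and $\psi_i\geq\gamma_0-\epsilon/2$ for the other indices. Since $\tilde Y-Wg$ is $C^{N-1}$, \eqref{reg} shows that $\tilde Y$ is $C^{N-1}$ near the band.

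Let $\chi$ be a cutoff equal to $1$ below the band and to $0$ above it. Then $f=L(\chi\tilde Y)\in\cX^{N-1}$. Let $w\in\cX^1$ solve $\cP[0]w=(f,0)$. The function $y=\chi\tilde Y-w$ solves \eqref{lin} with the control $u=y_-(\cdot,1)\in L^2(0,T)^m$, and $y(T,\cdot)=0$.
\end{proof}

\section{The minimal control time of quasilinear systems}\label{sect nl}

\begin{proof}[Proof of Theorem \ref{thm nl}]
\textbf{Step 1: lower bound.} Assume that \eqref{nl} is locally null controllable in time $T$, and let $y^0\in C_c^\infty(0,1)^n$. For small $\eta>0$, let $y_\eta$ be a solution given by Definition \ref{def nl} for the datum $\eta y^0$. Then $y_\eta/\eta$ is bounded in $C^1$. Along a subsequence it converges uniformly to a Lipschitz solution to \eqref{lin} that goes from $y^0$ to $0$, with $\|u\|_{L^2}\leq C\|y^0\|_{H^{q+1}}$. By density and weak compactness, every compactly supported $H^{q+1}$ datum of \eqref{lin} can be steered to zero. Proposition \ref{prop lower} gives $T\geq T^*(q+1)\geq T^*(\infty)$.

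\textbf{Step 2: start of the iteration.} Let $T$ exceed the upper bound in the statement. Let $l_k=l_k^\kappa$, and let $\rho$ be the largest integer such that $S_{k,l_k}$ is $\kappa$-stable for all $1\leq k\leq\rho$. If $\rho<p$, then $l_{\rho+1}^\kappa=m$. So \eqref{T} holds in all cases. Let $\Psi$ and $r\geq\kappa+1$ be given by Theorem \ref{thm inverse}, and set
$$a=2r,\qquad s=21a,\qquad q=2s .$$
Let $y^0$ be as in Definition \ref{def nl}, and let $y^j(x)$ be the value of $\partial_t^jy(0,x)$ prescribed by the equations. Take $\chi\in C_c^\infty(-1,\gamma_0)$ equal to $1$ near $0$, and put
$$y_0(t,x)=\chi(t)\sum_{j=0}^s\frac{t^j}{j!}y^j(x).$$
Then $\|y_0\|_s\leq C\|y^0\|_q$. The compatibility conditions give $\mathbf 1_{t\geq0}\Phi(y_0)\in\cY^{s-1}$. With $\theta_0\geq2$ and $\theta_{j+1}=\theta_j^{3/2}$, we define
$$f_j=\mathbf 1_{t\geq0}\Phi(y_j),\qquad w_j=-\Psi[y_j]f_j,\qquad y_{j+1}=y_j+\Pi_{\theta_j}w_j .$$
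Since $y_j-y_0\in\cX^\infty$, each $y_j$ is smooth and supported in $\{-1\leq t\leq\gamma(x)\}$, and $f_j\in\cY^{s-1}$.

\textbf{Step 3: convergence.} As long as $\|y_j\|_a$ is below a fixed small constant, we have $\|f_j\|_{s-1}\leq C\|y_j\|_s$ and $\|f_j\|_r\leq C$. Then \eqref{tame} gives
\begin{equation}\label{w}
\|w_j\|_0\leq C\|f_j\|_r,\qquad\|w_j\|_{20a}\leq C\|y_j\|_s .
\end{equation}
If $\|y_{j+1}\|_a$ is small as well, Taylor's formula and $\Phi'(y_j)w_j=-f_j$ give
\begin{equation}\label{f}
\|f_{j+1}\|_r\leq C\|w_j-\Pi_{\theta_j}w_j\|_a+C\|w_j\|_a^2 .
\end{equation}
These constants do not depend on $j$ or $\theta_0$. Let $\eta=C_0\theta_0^{3a}\|y^0\|_q$. We prove by induction that, for $\theta_0$ large and then $\eta$ small,
\begin{equation}\label{ind}
\|y_j\|_s\leq\eta\theta_j^{3a},\qquad\|f_j\|_r\leq\eta\theta_j^{-3a},\qquad\|y_j\|_a\leq2\eta .
\end{equation}
For a suitable $C_0$ this holds for $j=0$, with $\|y_0\|_a\leq\eta$. Assume it up to the index $j$. By \eqref{w} and interpolation,
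$$\|w_j\|_a\leq C\|w_j\|_0^{19/20}\|w_j\|_{20a}^{1/20}\leq C\eta\theta_j^{-27a/10}.$$
Summing these bounds gives $\|y_{j+1}\|_a\leq2\eta$. Next, \eqref{smooth}, \eqref{w} and \eqref{f} give
$$\|y_{j+1}\|_s\leq C\eta\theta_j^{4a},\qquad\|f_{j+1}\|_r\leq C\eta\theta_j^{-16a}+C\eta^2\theta_j^{-27a/5}.$$
Since $\theta_{j+1}^{3a}=\theta_j^{9a/2}$, this proves \eqref{ind} for $j+1$.

Thus $y_j$ converges in $C^a$ to a function $y$ with $\|y\|_a\leq2\eta\leq C\|y^0\|_q$. It satisfies $\Phi(y)=0$ for $t\geq0$ and $y(0,\cdot)=y^0$. It vanishes for $t\geq\gamma(x)$, and in particular at $t=T$. The control is $u=y_-(\cdot,1)$.

Finally, if $S_{k,k}$ is $\kappa$-stable for all $k\leq n^*$, then $l_k(\infty)=l_k^\kappa=k$ for these $k$. The terms with $k>m$ are smaller than $T_{2m}+T_m$, so both bounds equal $\TCN$.
\end{proof}

\begin{remark}
By increasing $r$, we obtain solutions and controls of class $C^\nu$ for any prescribed finite $\nu$. The numbers $q,\delta,C$ then depend on $\nu$.
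\end{remark}

\section{Applications and counterexamples}\label{sect app}

In practice, one computes the first coefficients of $S$ from \eqref{amp0} and reads the indices from its upper left blocks. Formula \eqref{S1} is generically enough.

\subsection{Generic internal coupling}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $k\leq n^*$ and let $c=k-\rank Q_{k,k}$. After multiplying $S_{k,k}$ on both sides by constant invertible matrices, we may assume that $Q_{k,k}=\diag(\Id_{k-c},0)$. Then
$$\det S_{k,k}=\pi_kz^c+O(z^{c+1}),$$
where $\pi_k$ is the determinant of the lower right $c\times c$ block of $S'_{k,k}(0)$, and $\pi_k=1$ if $c=0$. By \eqref{S1}, the map $M(0)\mapsto S'(0)$ is linear. It is onto, as we see by varying only the entries $m_{\alpha i}(0)$ with $i\leq m<\alpha$. Hence $\pi_k$ is a nonzero polynomial in $M(0)$.

Assume that $\pi_1\cdots\pi_{n^*}\neq0$. Exactly $c$ exponents of $S_{k,k}$ are nonzero and their sum is $c$, so each of them equals $1$. Thus $zS_{k,k}^{-1}$ is a power series, and $l_k(\sigma)=k$ for $\sigma\geq1$. Moreover, $S_{k,k}$ is $1$-stable, and it is $0$-stable if $c\leq1$. The three claims follow from Theorems \ref{thm lin} and \ref{thm nl}.
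\end{proof}

\subsection{Systems with one positive speed}

Let $p=1$ and $S\neq0$, and let $\nu_i\in\N\cup\{\infty\}$ be the order at $z=0$ of the $i$-th entry of $S$. For $\sigma\in\N$, Theorem \ref{thm lin} reads
$$\Tinf(\sigma)=\max\{T_{m+1}+T_l,\ T_m\},\qquad l=\min\{i\mid\nu_i\leq\sigma+\min_j\nu_j\}.$$
For instance, let $Q=0$, and let the only nonzero entries of $M$ be $m_{m+1,i}(x)=x^{m-i}$ for $i\leq m$. Then \eqref{amp0} gives $\nu_i=m-i+1$, so that $l=\max\{1,m-\sigma\}$. We start from Russell's time at $\sigma=0$, and each additional derivative of the datum lowers $l$ by one until $\TCN$ is reached.

\subsection{A quasilinear beam}\label{sect beam}

Consider a Timoshenko beam with smooth nonlinear constitutive laws, clamped at $x=0$ and with two controls at $x=1$:
$$\partial_t^2w=\partial_x\big(f_s(\partial_xw-\varphi)\big),\qquad\partial_t^2\varphi=\partial_x\big(f_b(\partial_x\varphi)\big)+f_s(\partial_xw-\varphi).$$
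We assume that $f_s(0)=f_b(0)=0$, $f_s'(0)=c_s^2$ and $f_b'(0)=c_b^2$, with $c_b>c_s>0$. The unknowns
$$y_1,y_4=\partial_t\varphi\pm c_b\,\partial_x\varphi,\qquad y_2,y_3=\partial_tw\pm c_s(\partial_xw-\varphi)$$
solve a system \eqref{nl} with
$$\Lambda=\diag(-c_b,-c_s,c_s,c_b),\quad Q=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\quad
M=\frac{c_s}2\begin{pmatrix}0&1&-1&0\\-1&0&0&-1\\1&0&0&1\\0&1&-1&0\end{pmatrix}.$$
Here $Q_{1,1}=0$, so the condition of Coron and Nguyen fails, and $\Tinf(0)=2/c_s$ is Russell's time. By \eqref{S1},
$$S_{1,1}=\frac{2c_bc_s^2}{c_b^2-c_s^2}\,z+O(z^2).$$
Since $Q$ is invertible, both $S_{1,1}$ and $S_{2,2}$ are $0$-stable. Theorem \ref{thm nl} gives
$$\Tnl=\frac1{c_s}+\frac1{c_b}<\Tinf(0).$$
The same value holds for every system \eqref{nl} with this linearization.

\subsection{Failure of the linear test}

\begin{proof}[Proof of Theorem \ref{thm cex}]
For \eqref{ex1} and \eqref{ex2}, \eqref{amp0} gives respectively
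$$S=\begin{pmatrix}z^2&0\end{pmatrix},\qquad S=-\begin{pmatrix}z&0&0\\0&z&0\end{pmatrix}.$$
Theorems \ref{thm lin} and \ref{thm nl} yield $\Tinf(\sigma)=2$ and $\Tnl\leq3$. It remains to prove the last claim. A solution that vanishes at some time can be extended by zero, so we may assume that $2<T<3$.

\textbf{Step 1: reduction to an ODE.} Let $I=(T-1,2)$, $\phi\in C_c^\infty(I)$ and $y^0(x)=\phi(2x)e_m$. Suppose that a $C^1$ solution vanishes at time $T$. Extend it by zero and put $v=y(\cdot,0)$. Then $y_i(t,x)=v_i(t+x/|\lambda_i|)$ for $i\leq m$, and $v_m=\phi$ on $I$.

For $t\in I$, we integrate the equations for $y_+$ along their characteristics, from $(t,0)$ up to the time $T$. For \eqref{ex1} this gives
$$\phi(v_1+\phi)+\int_t^T(\tau-t)v_1(\tau)\,d\tau=0,$$
and for \eqref{ex2} it gives
$$\phi(v_2+\phi)+\int_t^Tv_1=0,\qquad-\phi v_1+\int_t^Tv_2=0 .$$
In the first case let $w=\int_t^T(\tau-t)v_1(\tau)\,d\tau$ and $\cD=\partial_t^2$. In the second let $w=\int_t^T(v_1+\mathrm iv_2)$ and $\cD=\mathrm i\partial_t$. In both cases $\cD w$ is continuous and
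\begin{equation}\label{ode}
\phi\,\cD w+w=-\phi^2\quad\text{in }I .
\end{equation}

\textbf{Step 2: rigidity near the ends.} Take $t_1<t_2<t_3<t_4$ in $I$. Let $\phi_0\geq0$ be smooth, positive exactly on $(t_1,t_4)$, nondecreasing on $[t_1,t_2]$, equal to a constant $c$ on $[t_2,t_3]$ and nonincreasing on $[t_3,t_4]$. It can be taken arbitrarily small in $C^q$. Suppose that \eqref{ode} has a solution $w_\eta$ for $\phi=\phi_0+\eta h$, for every real $h\in C_c^\infty(t_2,t_3)$ and all small $|\eta|$. We fix $w_0$ independently of $h$ and derive a contradiction.

The difference $\tilde w=w_\eta-w_0$ satisfies $\phi_0\cD\tilde w+\tilde w=0$ outside $(t_2,t_3)$. In particular, it vanishes outside $(t_1,t_4)$. If $\cD=\mathrm i\partial_t$, then $|\tilde w|$ is constant on $(t_1,t_2]$. If $\cD=\partial_t^2$, then
$$(\tilde w')^2+\frac{\tilde w^2}{\phi_0}=(\tilde w')^2+\phi_0(\tilde w'')^2$$
is nonincreasing on $(t_1,t_2]$ and tends to $0$ at $t_1$. In both cases $\tilde w=0$ on $[t_1,t_2]$. In the same way, $\tilde w=0$ on $[t_3,t_4]$.

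\textbf{Step 3: variation on the plateau.} On $[t_2,t_3]$ the ODE \eqref{ode} is regular, and the Cauchy data of $w_\eta$ at both ends do not depend on $\eta$. Hence $\dot w=\partial_\eta w_\eta|_{\eta=0}$ exists, has zero Cauchy data at both ends, and satisfies
$$c\,\cD\dot w+\dot w=-h\,(\cD w_0+2c).$$
We multiply by $e^{\mathrm i\nu t}$, with $\nu=c^{-1/2}$ in the first case and $\nu=-1/c$ in the second, and integrate by parts. We obtain
$$\int_{t_2}^{t_3}h\,(\cD w_0+2c)\,e^{\mathrm i\nu t}\,dt=0 .$$
Since $h$ is arbitrary, $\cD w_0=-2c$ on $(t_2,t_3)$. Then \eqref{ode} gives $w_0=c^2$ there, so that $\cD w_0=0$. This contradicts $c>0$.
\end{proof}

\end{document}
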